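\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{informal}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\newcommand{\T}{\textnormal{T}\xspace}
\newcommand{\F}{\textnormal{F}\xspace}
\newcommand{\Fib}{\mathrm{Fib}}

\begin{document}

\title{A Pigeonhole Proof of the Rahman--Watson Bounds\\ for Nonmonotone CNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players alternately pick an unassigned variable and give it a value. Player \T wants a given CNF to come out true, and player \F wants it to come out false. Rahman and Watson extended the Erd\H{o}s--Selfridge Theorem to this game. They showed that a smallest $k$-uniform CNF on which \F wins has $\Theta(\sqrt{2}^{\,k})$ clauses if \F moves last, and between $\Omega(1.5^k)$ and $O(r^k)$ clauses if \T moves last, where $r$ is the golden ratio.

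We give a simpler proof of their bounds, with the same constants. All the lower bounds follow by induction from one inequality in a $2\times 2$ table. The hardest of them, $1.5^k$, comes down to the fact that one of three numbers is at most a third of their sum.
\end{abstract}

\section{Introduction}

The 1973 theorem of Erd\H{o}s and Selfridge \cite{ES} is the basic winning criterion for Maker-Breaker games, and it can be read as a statement about a game on a CNF. Players \T (Breaker) and \F (Maker) alternately choose a variable and its value, with \T trying to satisfy the CNF and \F trying to prevent this. Call a CNF \emph{$k$-uniform} if each clause consists of $k$ literals on different variables. The theorem says that if \T starts, and the CNF is $k$-uniform and has no negative literals, then \F can win only if there are at least $2^k$ clauses. This bound is tight.

The game also makes sense with negative literals. For the complexity of deciding its winner, with or without them, see \cite{Sch,AO,RW20}. Rahman and Watson \cite{RW22} took up the extremal question and found that the answer depends on who makes the final move:

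\begin{informal}[informal, \cite{RW22}]
When the last move is \F's, a smallest $k$-uniform CNF on which \F wins has $\Theta(\sqrt{2}^{\,k})$ clauses.
\end{informal}

\begin{informal}[informal, \cite{RW22}]
When the last move is \T's, a smallest $k$-uniform CNF on which \F wins has between $\Omega(1.5^k)$ and $O(r^k)$ clauses, where $r=(1+\sqrt{5})/2$.
\end{informal}

The only earlier proof we know of is the one in \cite{RW22}. It uses three separate potential arguments, and most of the work goes into the $1.5^k$ bound. There, \T runs an algorithm with five subroutines and three invariants. She repeatedly searches for pairs of literals that pass a test involving eight classes of clauses, and stores those pairs for later. When no pair passes, a suitable linear combination of two eight-term inequalities shows that a greedy move is safe.

We prove both theorems in full without this machinery, using two ideas:
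\begin{itemize}
\item Let \F choose the pair. We assume \F wins, make one move $u=1$ for \T, and look only at a winning reply $v=0$. This yields a smaller game that \F wins, and a second such game if \T plays last. Induction then replaces the search, the test, and the invariants.
\item Spread the potential of each clause evenly over the assignments that falsify it. If $u$ is the literal that is true on the least mass, then the setting $(u,v)=(1,0)$ weighs no more than $(0,1)$. This settles the case where \F plays last, for even and odd $k$ together. It also shows that either $(1,0)$ or the diagonal $u=v$ carries at most a third of the mass, which settles the case where \T plays last.
\end{itemize}

We keep several ingredients of \cite{RW22}: the potential functions, which adapt that of \cite{ES}; the idea that \T can reserve a pair of variables and wait for \F to touch it (``zugzwang''); and, up to small changes, the constructions for the upper bounds. Our choice of $u$ is equivalent to their greedy rule for the case where \T plays last. Picking a clause by weight and then a uniformly random assignment that falsifies it is familiar, in its DNF form, from the counting algorithm of Karp, Luby, and Madras \cite{KLM}. We do not narrow the gap between $1.5^k$ and $r^k$; the conjecture in \cite{RW22} is that $r^k$ is the right order.

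\section{Results}

An instance of the \emph{unordered CNF game} is a pair $(\varphi,X)$, where $X$ is a finite set of variables and $\varphi$ is a CNF over $X$ that need not use them all. A move gives an unassigned variable the value $0$ or $1$. The players alternate until $X$ is exhausted, and then \T wins if $\varphi$ is true and \F wins otherwise. We say a player \emph{wins} an instance if that player has a winning strategy; once the first player is fixed, exactly one of them does. The first player is also the last player when $|X|$ is odd, and the opponent counts as the last player when $|X|$ is even (including $|X|=0$).

\begin{definition}
Let $k\ge 0$ and $a,b\in\{\T,\F\}$. Among the instances with a $k$-uniform CNF that \F wins with $a$ playing first and $b$ playing last, the smallest number of clauses is denoted $M_{k,a\cdots b}$.
\end{definition}

\begin{theorem}[formal] \label{thm:f}
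If $k$ is even, then $M_{k,\T\cdots\F}=2^{k/2}$. If $k$ is odd, then
\[ 1.5\cdot 2^{(k-1)/2}~\le~M_{k,\T\cdots\F}~\le~2^{(k+1)/2}. \]
\end{theorem}

We index the Fibonacci numbers so that $\Fib_1=\Fib_2=1$; they grow as $\Theta(r^k)$.

\begin{theorem}[formal] \label{thm:t}
Every $k\ge 0$ satisfies $1.5^k\le M_{k,\T\cdots\T}\le\Fib_{k+2}$.
\end{theorem}

As in \cite{RW22}, the games that \F starts reduce to these.

\begin{observation} \label{obs}
If $k\ge 1$ and $b\in\{\T,\F\}$, then $M_{k,\F\cdots b}=M_{k-1,\T\cdots b}$.
\end{observation}

\begin{proof}
Given a $(k-1)$-uniform CNF that \F wins going second, add the same new variable to every clause. Now \F wins going first, by setting that variable to $0$. Conversely, given a $k$-uniform CNF that \F wins going first, carry out his winning opening move. Each clause not yet satisfied has at least $k-1$ literals left, and we trim it to exactly $k-1$. Deleting literals never hurts \F, so he wins the resulting CNF going second. Neither transformation adds clauses or changes the last player.
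\end{proof}

Together with $M_{0,a\cdots b}=1$ (take a single empty clause), this gives the other two cases.

\begin{corollary}
Let $k\ge 0$.
\begin{itemize}
\item If $k$ is odd, then $M_{k,\F\cdots\F}=2^{(k-1)/2}$. If $k$ is even, then $1.5\cdot 2^{(k-2)/2}\le M_{k,\F\cdots\F}\le 2^{k/2}$.
\item In either case, $1.5^{k-1}\le M_{k,\F\cdots\T}\le\Fib_{k+1}$.
\end{itemize}
\end{corollary}

From now on, \T always moves first.

\section{Upper bounds}

Both constructions come from \cite{RW22}, and in both \F wins by pairing the variables.

\subsection{F plays last}

\begin{lemma} \label{lem:upper-f}
$M_{k,\T\cdots\F}\le 2^{\lceil k/2\rceil}$.
\end{lemma}

\begin{proof}
For even $k$, let $X$ consist of $k/2$ pairs $\{x_i,y_i\}$. There are $2^{k/2}$ assignments with $x_i=y_i$ for all $i$. For each of them, include the unique clause of width $k$ that it falsifies. \F wins by copying each of \T's moves onto the other variable of the pair. For odd $k$, take the instance for $k+1$ and delete one literal from each clause.
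\end{proof}

\subsection{T plays last}

\begin{lemma} \label{lem:upper-t}
$M_{k,\T\cdots\T}\le\Fib_{k+2}$.
\end{lemma}

\begin{proof}
Let $X$ consist of $x_1$ and the pairs $\{x_i,y_i\}$ for $2\le i\le k$, so $|X|$ is odd. Let $\varphi_0$ be a single empty clause, let $\varphi_1=(x_1)\land(\overline x_1)$, and for $2\le i\le k$ let
\[ \varphi_i~=~\bigwedge_{C\in\varphi_{i-1}}(C\lor x_i)~\land\bigwedge_{C\in\varphi_{i-2}}(C\lor\overline x_i\lor y_i). \]
By induction, $\varphi_i$ is $i$-uniform, has $\Fib_{i+2}$ clauses, and is false whenever every pair contains a $0$: its first part is false if $x_i=0$, and its second part is false if $x_i=1$ and $y_i=0$. To put a $0$ in every pair, \F always assigns $0$. He takes the partner of \T's latest variable if it has an unassigned partner, and any variable otherwise. Then \T never gets both variables of a pair, so \F wins $(\varphi_k,X)$.
\end{proof}

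\section{Lower bounds}

\subsection{Notation} \label{sec:notation}

In this section a CNF may have repeated clauses and clauses of different widths, but no clause mentions a variable twice. Each clause $C$ will have a \emph{potential} $p(C)>0$ that depends only on its width $|C|$, and we write $p(\varphi)=\sum_{C\in\varphi}p(C)$, counting repetitions. The \emph{mass} of an event $E$ is
\[ \mu_\varphi(E)~=~\sum_{C\in\varphi}p(C)\cdot\Pr[\,E\mid C\text{ is false}\,], \]
where the probability is over a uniformly random assignment to $X$.

Suppose \F wins $(\varphi,X)$ and $|X|\ge 2$. Among all literals over $X$, let $u$ minimize $\mu_\varphi(u=1)$. If \T opens with $u=1$, then \F has a winning reply, which we write as $v=0$ for a literal $v$. Let $Y$ be $X$ without the two variables of $u$ and $v$. Write $\varphi=\psi\land\rho$, where $\psi$ consists of the clauses that mention at least one of these two variables, and $\rho$ consists of the rest.

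For $s,t\in\{0,1\}$, a clause \emph{survives} the setting $(u,v)=(s,t)$ if the setting makes none of its literals true. Let $\psi_{st}$ be the CNF over $Y$ formed by the surviving clauses of $\psi$, with their false literals deleted. Since $v=0$ was a winning reply,
\begin{equation} \label{eq:reply}
\text{\F wins }(\psi_{10}\land\rho,\,Y).
\end{equation}

The four masses $m_{st}=\mu_\psi(u=s\text{ and }v=t)$ sum to $p(\psi)$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
 & v=0 & v=1\\ \hline
u=0 & m_{00} & m_{01}\\
u=1 & m_{10} & m_{11}
\end{array}
\]
Each clause of $\psi$ divides its potential equally among the settings it survives. There are two such settings if it mentions one of the two variables, and there is one if it mentions both. Thus:
\begin{equation} \label{eq:share}
\text{if $C\in\psi$ survives $(s,t)$ and loses $j\in\{1,2\}$ literals, it contributes $\tfrac{j}{2}\,p(C)$ to $m_{st}$.}
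\end{equation}

\begin{claim} \label{clm:table}
$m_{10}\le m_{01}$.
\end{claim}

\begin{proof}
We chose $u$ so that $\mu_\varphi(u=1)\le\mu_\varphi(v=1)$. Each clause of $\rho$ contributes half its potential to each side. Cancelling these contributions leaves $m_{10}+m_{11}\le m_{01}+m_{11}$.
\end{proof}

\subsection{F plays last}

Let $N_0,N_1,N_2,\ldots$ be the sequence $1,\,1.5,\,2,\,3,\,4,\,6,\ldots$, in which $N_k=2^{k/2}$ for even $k$ and $N_k=1.5\cdot 2^{(k-1)/2}$ for odd $k$.

\begin{lemma} \label{lem:lower-f}
$M_{k,\T\cdots\F}\ge N_k$.
\end{lemma}

\begin{proof}
Take $p(C)=1/N_{|C|}$. It suffices to show that $p(\varphi)\ge 1$ whenever \F wins $(\varphi,X)$ and $|X|$ is even. We use induction on $|X|$. If $X$ is empty, then $\varphi$ contains an empty clause, whose potential is $1$. Otherwise, use the notation of Section~\ref{sec:notation} and compare $\psi_{10}$ with $\psi$:
\begin{itemize}
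\item The clauses that survive $(1,0)$ gain at most $m_{10}$ in total. Indeed, $N_{i+1}\le 1.5N_i$ and $N_{i+2}=2N_i$, so losing $j\in\{1,2\}$ literals raises the potential of $C$ by at most $\frac{j}{2}\,p(C)$, and \eqref{eq:share} applies.
\item The clauses that disappear have total potential at least $m_{01}$. Indeed, a clause that contributes to $m_{01}$ contains $u$ or $\overline v$, so it does not survive $(1,0)$.
\end{itemize}
By Claim~\ref{clm:table}, $p(\psi_{10})\le p(\psi)$. Hence $p(\varphi)\ge p(\psi_{10}\land\rho)\ge 1$, by \eqref{eq:reply} and induction.
\end{proof}

Lemmas~\ref{lem:upper-f} and~\ref{lem:lower-f} prove Theorem~\ref{thm:f}.

\subsection{T plays last}

Having the last move gives \T a second option. She can leave $u$ and $v$ alone until \F assigns one of them, and then make them equal. This brings in the diagonal of the table.

\begin{lemma} \label{lem:lower-t}
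$M_{k,\T\cdots\T}\ge 1.5^k$.
\end{lemma}

\begin{proof}
Take $p(C)=1.5^{-|C|}$. It suffices to show that $p(\varphi)\ge 1$ whenever \F wins $(\varphi,X)$ and $|X|$ is odd. We use induction on $|X|$. If $X=\{x\}$, then \T makes the only move, so $\varphi$ must be unsatisfiable. It therefore contains an empty clause or both $(x)$ and $(\overline x)$, and these have total potential $1$ or $4/3$ respectively. Otherwise, use the notation of Section~\ref{sec:notation}. Besides \eqref{eq:reply}, there is now a second smaller game, as we verify below.

\begin{claim} \label{clm:pair}
\F wins $(\psi_{00}\land\psi_{11}\land\rho,\,Y)$.
\end{claim}

Losing $j\in\{1,2\}$ literals multiplies the potential of a clause by $1.5^j\le 3\cdot\frac{j}{2}$. So \eqref{eq:share} gives
\[ p(\psi_{st})\le 3m_{st}\qquad\text{for all }s,t\in\{0,1\}. \]
The three numbers $m_{10}$, $m_{01}$, and $m_{00}+m_{11}$ sum to $p(\psi)$, so the smallest is at most $p(\psi)/3$. By Claim~\ref{clm:table}, we may take the smallest to be $m_{10}$ or $m_{00}+m_{11}$. Therefore
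\[ p(\psi_{10})\le p(\psi)\qquad\text{or}\qquad p(\psi_{00}\land\psi_{11})\le p(\psi). \]
Adding $p(\rho)$, we see that one of the two games in \eqref{eq:reply} and Claim~\ref{clm:pair} has potential at most $p(\varphi)$. By induction both have potential at least $1$, so $p(\varphi)\ge 1$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:pair}]
Suppose instead that \T has a winning strategy for this game. In $(\varphi,X)$, let her use it for her opening move and for her answer to each move of \F in $Y$. Since $|Y|$ is odd, \F never takes the last variable of $Y$, so she always has such an answer. When \F assigns one of $u$ and $v$, she gives the other the same value. The final assignment has $u=v=s$ for some $s$, and it satisfies $\psi_{ss}\land\rho$. Thus it satisfies $\varphi$, contradicting the assumption that \F wins $(\varphi,X)$.
\end{proof}

Lemmas~\ref{lem:upper-t} and~\ref{lem:lower-t} prove Theorem~\ref{thm:t}.

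\end{document}
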